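# Limits of Riccati Criteria for Output Feedback Stabilization of Linear Continuous-time Mean-field Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear mean-field systems with one Brownian motion, Qi and Zhang characterized stabilization by state feedback through a coupled algebraic Riccati equation (ARE), assuming that an output is exactly observable or exactly detectable. This paper asks whether that output can replace the state in the controller, as it can for deterministic systems. With positive definite control weights and a known initial law, it can whenever the control or its mean enters the diffusion of the output.

In general it cannot, even with nonlinear, randomized controllers that record the whole output and are updated at arbitrarily frequent prescribed times. For an exactly observable planar family with parameter $\kappa$, the thresholds for state feedback and output feedback differ by $e^{-\kappa/2+O(\sqrt\kappa)}$. Consequently, no finite system of algebraic equations and inequalities characterizes output stabilizability, already for two states, one input and one Brownian motion. We also construct two controllable and observable systems that have the same input-output law from rest, although only one of them is stabilizable. The mean-field coefficients vanish in both constructions, so they apply to standard Itô systems too.

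## I. Introduction

This paper concerns the information needed to stabilize a linear mean-field system. Linear quadratic control of these systems was developed in [2], [3]. Qi and Zhang [1] showed that, under exact detectability, mean square stabilizability is equivalent to unique positive semi-definite solvability of a coupled ARE. Spectral criteria were recently given in [4]. The controllers in these works have access to the whole state.

In deterministic theory, stabilizability and detectability also yield a stabilizing controller that reads only the output. Since [1] defines its hypotheses through an explicit output, this is a natural improvement to seek.

Several obstacles are known for *linear* designs. Exact observability does not guarantee a stabilizing output injection [5], [6], and estimation and control do not separate for linear compensators [7], [8]. These facts do not settle the question, because a nonlinear controller can also use the quadratic variation of the output. The closest impossibility theorem for nonlinear controllers that we know is due to Ding, Peres, Ranade and Zhai [9]. It treats discrete time, with fresh noise in every measurement. Here the measurement is exact and continuous, there is one noise source, and the lower bounds hold with a known initial state.

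We obtain three results. First, the improvement holds if the control or its mean enters the diffusion of the output. Second, it fails for a planar family, and we determine the exact exponential rate of the loss. This rules out every algebraic replacement for the coupled ARE, in the smallest dimension where a loss can occur. Third, solvability of the coupled ARE is not even determined by the input-output law from rest.

Section II formulates the problem and gives the positive result. Section III contains the lower bounds. Sections IV and V give examples and conclusions. The longer proofs are in the Appendices.

**Notations and definition.** A prime denotes transposition, and $\hat A=A+\bar A$, with the same convention for other coefficients. $\mathcal LV$ is the drift of $V(x_t)$ in Itô's formula, and $a^\pm=\max(\pm a,0)$. A set is *semialgebraic* if it is a finite Boolean combination of solution sets of real polynomial inequalities.

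## II. Output Feedback Stabilization Problem

### A. Problem Formulation

Consider the system and cost

$$
\begin{aligned}
dx_t={}&(Ax_t+\bar AEx_t+Bu_t+\bar BEu_t)\,dt\\
&+(Cx_t+\bar CEx_t+Du_t+\bar DEu_t)\,dW_t,\qquad x_0=\zeta,
\end{aligned}\tag{1}
$$

$$
J=E\int_0^\infty\big[x_t'Qx_t+(Ex_t)'\bar QEx_t+u_t'Ru_t+(Eu_t)'\bar REu_t\big]dt .
$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $W$ is a scalar Brownian motion independent of the square integrable vector $\zeta$. Controls are adapted and satisfy $E\int_0^T|u_t|^2dt<\infty$ for all $T$. The filtration includes an independent uniform variable $\xi$ for randomization.

**Assumption 1.** $Q\ge0$, $\hat Q\ge0$, $R>0$ and $\hat R>0$.

The output used in [1] is
$$\mathcal Y_t=\big(Q^{1/2}(x_t-Ex_t),\ \hat Q^{1/2}Ex_t\big).$$

**Definition 1.** System (1) is *exactly observable* if $u\equiv0$ and $\mathcal Y\equiv0$ imply $\zeta=0$. It is *exactly detectable* if they imply $E|x_t|^2\to0$. It is *stabilizable* if some constant linear feedback of $(x_t,Ex_t)$ gives $E|x_t|^2\to0$ for every $\zeta$.

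The coupled ARE is

$$
\begin{aligned}
0&=Q+PA+A'P+C'PC-M_1'\Upsilon_1^{-1}M_1,\\
0&=\hat Q+\Pi\hat A+\hat A'\Pi+\hat C'P\hat C-M_2'\Upsilon_2^{-1}M_2,
\end{aligned}\tag{2}
$$

where
$$
\begin{aligned}
\Upsilon_1&=R+D'PD,& M_1&=B'P+D'PC,\\
\Upsilon_2&=\hat R+\hat D'P\hat D,& M_2&=\hat B'\Pi+\hat D'P\hat C.
\end{aligned}
$$
We use the results of [1] only for positive definite control weights.

**Lemma 1** ([1, Theorems 3 and 4]). *Under Assumption 1 and exact detectability, (1) is stabilizable if and only if (2) has a unique solution with $P,\Pi\ge0$. Under exact observability the same holds with $P,\Pi>0$. In this case*
$$u_t=Kx_t+\bar KEx_t,\qquad K=-\Upsilon_1^{-1}M_1,\quad K+\bar K=-\Upsilon_2^{-1}M_2,\tag{3}$$
*is stabilizing and optimal, with cost $J^*=E(\zeta'P\zeta)+(E\zeta)'(\Pi-P)E\zeta$.*

We let the designer know the law of $\zeta$. The mean $Ex_t$ is then a known function of time, so measuring $\mathcal Y_t$ is equivalent to measuring $y_t=Q^{1/2}x_t$.

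**Definition 2.** A control is an *output feedback* if there are deterministic times $0=t_0<t_1<\cdots\to\infty$ and Borel maps $F_j$ such that
$$u_t=F_j\big(t,(y_s)_{s\le t_j},\xi\big),\qquad t_j<t\le t_{j+1}.\tag{4}$$
System (1) is *output stabilizable* if for every $\zeta$ some output feedback gives $E|x_t|^2\to0$.

**Remark 1.** Requiring only that $u$ be adapted to its own output would be circular, since that output may reveal $u$; see [10] for this issue. The update times remove the circularity.

Our lower bounds on $E|x_t|^2$ are uniform over (4), so they pass to limits of controls in $L^2([0,T]\times\Omega)$. In particular, they cover all compensators $\dot\theta=f(\theta,y)$, $u=g(\theta,y)$ with Lipschitz $f,g$. Such compensators are limits of their sample-and-hold versions.

**Problem 1.** When do the hypotheses of Lemma 1 and solvability of (2) imply output stabilizability? If they do not, can another algebraic criterion replace (2)?

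### B. A Sufficient Condition

**Theorem 1.** *Let Assumption 1 hold, and let (1) be exactly detectable and stabilizable. Suppose that $QD\ne0$, or $Q\bar D\ne0$, or $n=1$. Then for every $\zeta$ and $\varepsilon>0$ there is an output feedback with $E|x_t|^2\to0$ and $J\le J^*+\varepsilon$.*

*Proof.* See Appendix A.

**Remark 2.** The proof inserts short probing inputs, an idea going back to Feldbaum's dual control. The controller depends on the initial law, and its update times need not be uniformly separated. An arbitrarily small mean-field coefficient $\bar D$ suffices, provided $Q\bar D\neq0$.

## III. Limits of the Riccati Criterion

Throughout this section all barred coefficients vanish and $R=1$.

### A. A Planar Family

For $\kappa\ge0$ and $\alpha\in\mathbb R$, put $\mu=\kappa+1$ and $S_t=W_t+\mu t$. Consider

$$
\begin{aligned}
dy_t&=(\alpha y_t-\kappa u_t)\,dt+z_t\,dS_t,\\
dz_t&=(\alpha-\kappa)z_t\,dt+u_t\,dS_t,
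\end{aligned}\tag{5}
$$

with state $x=(y,z)'$ and measured output $y$. This is (1) with $Q=\operatorname{diag}(1,0)$ and

$$
A=\begin{bmatrix}\alpha&\kappa+1\\0&\alpha-\kappa\end{bmatrix},\quad
B=\begin{bmatrix}-\kappa\\ \kappa+1\end{bmatrix},\quad
C=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
D=\begin{bmatrix}0\\1\end{bmatrix}.
$$

Let $\alpha^*(\kappa)$ be the supremum of the $\alpha$ for which (5) is output stabilizable.

**Theorem 2.**

1. *System (5) is exactly observable. Its coupled ARE has a unique positive definite solution if and only if $\alpha<1/2$.*

2. *There is an absolute constant $c_0>0$ such that, from $\zeta=(1,0)'$, every output feedback gives*
$$E|x_t|^2\ge\tfrac14e^{(2\alpha-1+2\gamma)t},\qquad
\gamma=\begin{cases}(1-\kappa)^2/4,&0\le\kappa<1,\\ c_0\kappa^{-5}e^{-\kappa/2},&\kappa\ge1.\end{cases}$$

3. *If $\kappa\ge160$ and $\alpha<\frac12-2\kappa e^{\sqrt\kappa-\kappa/2}$, a single output feedback with a constant update period stabilizes (5) for every $\zeta$.*

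*In particular, $\alpha^*(\kappa)<1/2$ for all $\kappa\geq0$, and*
$$\tfrac12-\alpha^*(\kappa)=e^{-\kappa/2+O(\sqrt\kappa)}\qquad(\kappa\to\infty).\tag{6}$$

*Proof.* See Appendices B and C.

The quadratic variation of $y$ reveals $|z|$, but the sign of $z$ is lost whenever $z$ reaches zero. Formula (6) reflects how rarely this happens under the best state feedback.

**Theorem 3.** *Among exactly observable, stabilizable systems (1) with $n=2$, $m=1$ and Assumption 1, the output stabilizable ones do not form a semialgebraic set. The same is true if one controller is required to work for every $\zeta$.*

*Proof.* Suppose the set were semialgebraic. Restrict it to the affine family (5). By the Tarski–Seidenberg theorem and Theorem 2, $(\frac12-\alpha^*(\kappa))^{-1}$ would be a finite semialgebraic function on $[160,\infty)$. Such functions grow at most polynomially [11, Proposition 2.6.1], contrary to (6). Both bounds in Theorem 2 remain valid when a single controller is required. ∎

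**Remark 3.** These theorems have the following consequences.

- A criterion made of finitely many algebraic matrix equations and inequalities of fixed size defines a semialgebraic set. This remains so if it uses ranks, pseudoinverses, or existence and uniqueness quantifiers. All such criteria are excluded.
- The stronger notion of stochastic detectability [5] does not help. For $\kappa\ge1$ and $\alpha<1/2$, injecting $-y_t\,dt$ into the first equation of (5) makes the uncontrolled system mean square stable.
- Linear time-invariant compensators of any fixed order have a semialgebraic threshold. By Remark 1 it lies below $1/2$, hence at least $\kappa^{-N}$ below $1/2$ for some $N$ and all large $\kappa$. The controller of Theorem 2 is then strictly better.

Nonexistence of algebraic tests is known for other stability problems, notably nonlinear Lyapunov stability [12] and simultaneous stabilization of three plants [13].

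### B. Two Systems with the Same Input-Output Law

A second obstruction occurs even when $D=0$ and the diffusion coefficient of the output is measured together with its sign. Define $\Sigma_+$ and $\Sigma_-$ by

$$
\begin{aligned}
da_t&=(\tfrac14a_t+z_t)\,dt+a_t\,dS_t,\\
db_t&=(\tfrac14b_t+u_t)\,dt,\\
dz_t&=(\tfrac14z_t+u_t)\,dt-z_t\,dS_t,
\end{aligned}\qquad S_t=W_t\pm t.\tag{7}
$$

The state is $x=(a,b,z)'$ and $Q=\operatorname{diag}(1,1,0)$, so $(a,b)$ is measured.

**Theorem 4.** *For both systems, $(A,B)$ is controllable and $(A,Q)$ is observable in Kalman's sense. Both are exactly observable. Moreover:*

1. *From any common initial state with $a_0=0$, and under any output feedback, the process $(u,a,b)$ has the same law in $\Sigma_+$ and $\Sigma_-$.*
2. *$\Sigma_-$ is stabilizable and $\Sigma_+$ is not.*
3. *From $\zeta=(0,0,1)'$, every output feedback for $\Sigma_-$ gives $E|x_t|^2\ge\frac14e^{t/4}$.*

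*Proof.* See Appendix D.

**Remark 4.** No collection of input-output experiments started from rest can therefore decide whether the criterion of [1] holds.

The change of driving noise in the proof is the opposite-drift transformation of Matsumoto and Yor [14]. Its justification by reversibility follows O'Connell and Yor [15]. The accompanying change of state is a Darboux-type refactorization of a second-order operator. What is added here is a controlled system in which these transformations preserve the output but destroy stabilizability.

## IV. Numerical Examples

Take $\kappa=0$ and $\alpha=3/8$ in (5):
$$dy_t=\tfrac38y_t\,dt+z_t(dt+dW_t),\qquad dz_t=\tfrac38z_t\,dt+u_t(dt+dW_t).$$
From $\zeta=(1,0)'$, the state feedback $u=-y-2z$ gives $E|x_t|^2=O(te^{-t/4})$, by (9) below. Every output feedback gives $E|x_t|^2\ge\frac14e^{t/4}$.

Now add $\bar D=(10^{-6},0)'$. This preserves exact observability. The same state feedback still stabilizes, since the new term is an exponentially decaying forcing. By Theorem 1, the system has become output stabilizable.

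For $\kappa=200$, the gap between the two thresholds of (5) is positive but smaller than $3\times10^{-35}$.

## V. Conclusions

With positive definite control weights and a known initial law, the stabilizing controller of [1] can be replaced by output feedback when $QD\ne0$ or $Q\bar D\ne0$. Without such a condition the extension fails, and no algebraic criterion repairs it, even in the plane. Theorems 2 and 4 give two different mechanisms of failure. We do not know whether others exist for one Brownian motion.

## Appendix A: Proof of Theorem 1

On bounded intervals, the state depends continuously on the initial state and on the control in $L^2$, in the norm $(E\sup_t|x_t|^2)^{1/2}$. We use this standard estimate throughout.

*Step 1: The optimal gain.* Let $\mathcal H_0$ be the row space of $Q$. Let $\mathcal O$ be the smallest row space that contains $\mathcal H_0$ and is invariant under right multiplication by $A$ and $C$. Its annihilator $\mathcal N\subset\ker Q$ is invariant under $A$ and $C$.

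For $h\in\mathcal N$, take $\zeta=\pm h$ with equal probabilities, and $u=0$. Then $Ex_t=0$ and $x_t\in\mathcal N$. The cost is zero, and $E|x_t|^2\to0$ by detectability. Lemma 1 gives $h'Ph=0$. Thus $P\mathcal N=0$ and $M_1\mathcal N=0$, so the rows of $K$ belong to $\mathcal O$.

*Step 2: Elementary controls.* Work on $[0,1]$ with any square integrable $\mathcal F_0$-measurable initial state. For a row space $\mathcal H$, write $\mathcal Hx$ for the values $\ell x$ on a basis of $\mathcal H$. Let $\mathcal U(\mathcal H)$ be the $L^2$ closure of the controls (4) that use the output $\mathcal Hx$.

Call such a control *elementary* if each $F_j$ is a bounded continuous function of $t$, $\xi$ and finitely many output samples. These controls are dense in $\mathcal U(\mathcal H)$.

Indeed, suppose a given control of the form (4) is a limit of elementary controls on $[0,t_j]$. Their states then converge on that interval. On $(t_j,t_{j+1}]$, approximate the given control in $L^2$ by a bounded continuous function of $t$, $\xi$ and finitely many samples of its output up to $t_j$. Extend the elementary controls by applying this function to their own samples. Bounded convergence completes the induction.

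*Step 3: Probing.* We show that $\mathcal U(\mathcal H_0)=\mathcal U(\mathcal O)$. For $n=1$ the two row spaces coincide. Otherwise $QD\neq0$ or $Q\hat D\ne0$, and we choose a vector $u^\circ$ and a sign $\chi$ as follows.

- If $Q\hat D\ne0$, put $\chi=1$ and choose $d=\hat Du^\circ$ with $Qd\ne0$.
- If $Q\hat D=0$, let $\chi$ be a fair sign determined by $\xi$, and choose $d=Du^\circ$ with $Qd\ne0$.

In both cases, the input $u_t=\chi\phi(t)u^\circ$ with deterministic $\phi$ contributes $\chi\phi(t)d$ to the diffusion.

Let $\mathcal H\supset\mathcal H_0$, and let $\ell\in\mathcal H$ satisfy $\ell d\ne0$. We claim that $\mathcal U(\mathcal H)$ is unchanged by adjoining to $\mathcal H$

- (a) the row $\ell C$;
- (b) the row $\ell A$, provided $\ell C\in\mathcal H$.

Rows with $\ell d\ne0$ span $\mathcal H$. Hence finitely many such additions lead from $\mathcal H_0$ to $\mathcal O$.

Take an elementary control for the enlarged output, with state $x^0$. Refine its partition to include all sampling times. On each $(t_j,t_j+\delta]$, replace it by a probe that estimates the missing sample at $t_j$. On $(t_j+\delta,t_{j+1}]$, use $F_j$ with the estimates substituted for the missing samples.

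During a probe,
$$d(\ell x_t)=(\ell Ax_t+k_t)\,dt+g_t\,dW_t,\qquad g_t=\ell Cx_t+\ell\bar CEx_t+\chi\phi(t)\ell d,$$
where $k_t$ is a known function of $t$ and $\chi$. Both probes below satisfy $\int\phi^2dt\to0$ as $\delta\to0$. If inductively $x_{t_j}\to x^0_{t_j}$ in $L^2$, it follows that
$$\sup_{t_j\le t\le t_j+\delta}|x_t-x^0_{t_j}|\to0\quad\text{in }L^2.\tag{8}$$

For (a), let $\phi$ jump from $0$ to $1$ at the midpoint $s$. The one-sided derivatives of the quadratic variation of $\ell x$ at $s$ are $g_{s-}^2$ and $(g_{s-}+\chi\ell d)^2$. Their difference determines $g_{s-}$, and hence $\ell Cx_s$.

For (b), let $\phi$ increase linearly from $-\delta^{-1/4}$ to $\delta^{-1/4}$. Now $g$ is observed. By (8), with probability tending to one it has opposite signs at the endpoints. On that event, let $\tau$ be its first zero and put $I_t=\int_{t_j}^tg_s^{-2}ds$.

The process $g$ is an Itô process with pathwise bounded coefficients. If $I_\tau$ were finite, Itô's formula would give $\log|g_t|$ a finite limit at $\tau$. Therefore $I_\tau=\infty$. By continuity of $x$ and the strong law for continuous local martingales, as $t\uparrow\tau$,
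$$\frac1{I_t}\int_{t_j}^t\frac{d(\ell x_s)-k_s\,ds}{g_s^2}
=\frac1{I_t}\int_{t_j}^t\frac{\ell Ax_s}{g_s^2}\,ds+\frac1{I_t}\int_{t_j}^t\frac{dW_s}{g_s}\longrightarrow\ell Ax_\tau .$$
The left side is determined by the observations through Riemann sums. Use its limit as the estimate, and use zero off the event.

In both cases, (8) shows that the estimate converges in probability to the missing sample. Since $F_j$ is bounded and continuous, the controls converge in $L^2$ on $(t_j,t_{j+1}]$. This closes the induction and proves the claim.

*Step 4: Conclusion.* By Step 1 and Gronwall's inequality, (3) is a limit of sampled feedbacks of $\mathcal Ox$. It therefore lies in $\mathcal U(\mathcal H_0)$.

Apply this successively on each $[i,i+1]$, starting from the state actually reached. For any $\delta>0$ we obtain an output feedback for which $r=u-Kx-\bar KEx$ satisfies
$$E\int_i^{i+1}|r_t|^2dt\le\delta2^{-i}.$$

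Under (3), the covariance and $Ex_t(Ex_t)'$ solve a stable finite-dimensional linear differential equation. Hence the closed loop has a positive definite quadratic Lyapunov functional $V$; see also [4, Theorem 3.3]. With the input $r$, it satisfies $\dot V\le-c_1V+c_2E|r_t|^2$ for positive constants $c_1,c_2$. Thus $E|x_t|^2\to0$.

The same inequality applies to the difference from the optimal trajectory. It shows that $(x,u)$ converges to the optimal pair in $L^2([0,\infty)\times\Omega)$ as $\delta\to0$. Hence $J\to J^*$. ∎

## Appendix B: Proof of Theorem 2, Parts 1 and 2

Multiplying $(x_t,u_t)$ by $e^{(1/2-\alpha)t}$ preserves the class (4). We may therefore compute with $\alpha=1/2$. Put
$$w=y+z,\qquad v=y+3z,\qquad r=u+y+2z.$$
Then (5) becomes
$$
\begin{aligned}
dw&=\tfrac12w\,dt+(r-w)(dt+dW),\\
dv&=\big[\tfrac12v+2\kappa(r-v)\big]dt+(3r-2w-v)(dt+dW).
\end{aligned}
$$
Consequently,
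$$\mathcal Lw^2=r^2,\qquad \mathcal Lv^2=4\kappa v(r-v)+(3r-2w)^2.\tag{9}$$

*Part 1.* If $u=0$ and $Qx_t\equiv0$, conditioning on $\zeta$ gives $Qe^{At}\zeta\equiv0$. The pair $(A,Q)$ is observable, so $\zeta=0$.

By (9), $Ew_t^2$ never decreases, while $r=0$ gives $E|x_t|^2=O(1+t)$. Undoing the scaling shows that (5) is stabilizable exactly when $\alpha<1/2$. Lemma 1 now applies.

*Part 2.* Fix an output feedback and $\zeta=(1,0)'$.

*Step 1: Reflection.* On a bounded time interval, let $\mathbb P_\nu$ be the equivalent measure under which $S$ has drift $\nu$. The original measure is $\mathbb P_\mu$, and $d\mathbb P_\nu/d\mathbb P_0=e^{\nu S_s-\nu^2s/2}$ on $\mathcal F_s$.

Let $\tau$ be the first zero of $z$ at or after a fixed time. After $\tau$, replace $S_s$ by $2S_\tau-S_s$ and $z_s$ by $-z_s$, keeping $y$ and $u$. The new processes still satisfy (4) and (5). Under $\mathbb P_0$, the reflected $S$ is a Brownian motion independent of $\xi$.

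The closed loop has a unique strong solution, constructed interval by interval. Thus the reflection preserves the $\mathbb P_0$-law of $(S,y,z,u,\tau)$. This is the loss of sign familiar from Tanaka's equation.

*Step 2: The case $\kappa<1$.* Take $\tau=0$ and $\nu=2\kappa\le\mu$. For $G=|x_t|^2$ or $G=u_t^2$, reflection gives
$$EG=e^{-\mu^2t/2}E_0[G\cosh\mu S_t]\ge e^{(\nu^2-\mu^2)t/2}E_\nu G.$$
In particular, $u$ is locally square integrable under $\mathbb P_\nu$. Under that measure,
$$\mathcal Lw^2=w^2+2\kappa w(u+z)+(u+z)^2\ge(1-\kappa^2)w^2.$$
Since $|x|^2\ge w^2/2$, we obtain $E|x_t|^2\ge\frac12e^{(1-\kappa)^2t/2}$, as required.

From now on $\kappa\ge1$, and $c$ denotes positive absolute constants.

*Step 3: An energy estimate.* By (9),
$$\mathcal Lv^2\le-2\kappa v^2+(2\kappa+18)r^2+8w^2,\qquad Ew_t^2=Ew_0^2+E\int_0^tr_s^2ds.$$
For any control and any initial state with $v_0=w_0$, integration gives
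$$Ev_t^2\le(2\kappa+18+4/\kappa)Ew_t^2\le24\kappa\,Ew_t^2.\tag{10}$$

*Step 4: The cost of a sign change.* Fix $t$ and define
$$\mathcal E=E\int_t^{t+2}r_s^2ds=Ew_{t+2}^2-Ew_t^2,\qquad I=[t+1,t+1+\mu^{-2}],$$
$$\Lambda=\exp\big[-\mu(\max_IS-\min_IS)\big],\qquad \Theta(z)=\min\big(\|z^+\|_{L^2(I)},\|z^-\|_{L^2(I)}\big).$$
Let $\tau$ be the first zero of $z$ at or after $t+1$. After $\tau$, reflection changes $r$ into $r-4z$. Hence, for $s\in I$,
$$E[r_s^2;\tau\le s]=E\big[(r_s-4z_s)^2e^{-2\mu(S_s-S_\tau)};\tau\le s\big].$$
Add the two sides and use $r^2+(r-4z)^2\ge8z^2$. This gives
$$Er_s^2\ge4E[\Lambda^2z_s^2;\tau\le s].$$
On the part of $I$ before $\tau$, the sign of $z$ is constant. Integrating over $I$ therefore yields $E[\Lambda^2\Theta(z)^2]\le\mathcal E/4$.

Let $x^*$ start from $x_t$ at time $t$ and use the state feedback $r=0$. The difference $x-x^*$ solves the same linear equations, with input $r$ and initial state zero. By (9) and (10),
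$$E(z_s-z_s^*)^2\le13\kappa\mathcal E,\qquad t\le s\le t+2.$$
The functional $\Theta$ is 1-Lipschitz on $L^2(I)$. Also $\Lambda\le1$ and $\kappa/\mu^2\le1/4$. Thus
$$E[\Lambda^2\Theta(z^*)^2]\le\Big(\tfrac12+\tfrac{\sqrt{13}}2\Big)^2\mathcal E\le9\mathcal E.\tag{11}$$

*Step 5: The likelihood of a sign change.* On $\{w_t\ne0\}$, put $q=v^*/w^*$. Itô's formula gives
$$w_s^*=w_te^{-(W_s-W_t)-(s-t)},\qquad dq=-(2\kappa q+4)\,ds-2\,dW,$$
and $z^*=\frac12w^*(q-1)$.

Conditionally on $\mathcal F_t$, change measure with density $(w_{t+1}^*/w_t)^2$. Then $dW+2\,ds$ is a Brownian increment. So $q_{t+1}$ is Gaussian, with mean $q_te^{-2\kappa}$ and variance $(1-e^{-4\kappa})/\kappa$. If $|q_t|\le7\sqrt\kappa$, its density on $[1-1/\mu,1+1/\mu]$ is at least $c\sqrt\kappa\,e^{-\kappa/2}$.

By (10), $E[w_t^2;|v_t|>7\sqrt\kappa|w_t|]\le\frac12Ew_t^2$. Therefore
$$E\big[(w_{t+1}^*)^2;\ |q_{t+1}-1|\le1/\mu\big]\ge c\kappa^{-1/2}e^{-\kappa/2}Ew_t^2.\tag{12}$$

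Rescale $I$ by setting $\psi_\sigma=\mu(q_{t+1+\sigma/\mu^2}-1)$ for $0\le\sigma\le1$. Then
$$d\psi=-(k_1+k_2\psi)\,d\sigma-2\,d\widetilde W,\qquad k_1=\frac{2\kappa+4}{\mu},\quad k_2=\frac{2\kappa}{\mu^2},$$
where $\widetilde W$ is a Brownian motion independent of $\mathcal F_{t+1}$. Put $N=\max_{[0,1]}|\widetilde W|$. We have $\Lambda\ge e^{-2N-1}$, and $w_s^*/w_{t+1}^*\ge e^{-N-1}$ on $I$. Writing $\Theta_1$ for the analogue of $\Theta$ on $[0,1]$, we get
$$\Lambda^2\Theta(z^*)^2\ge\frac{(w_{t+1}^*)^2}{4\mu^4}\,e^{-6N-4}\,\Theta_1(\psi)^2.$$

The expectation of $e^{-6N-4}\Theta_1(\psi)^2$ is continuous in $(\psi_0,k_1,k_2)$. It is positive, because $\psi$ takes both signs with positive probability. On the event in (12), the parameters lie in the compact set $[-1,1]\times[2,3]\times[0,\frac12]$. This expectation is therefore at least $c$ there.

Combining this with (11) and (12),
$$Ew_{t+2}^2\ge\big(1+c\kappa^{-5}e^{-\kappa/2}\big)Ew_t^2.$$
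Choose $c_0$ so that $e^{4\gamma}$ is at most both this factor and $2$. Iteration and monotonicity give $Ew_t^2\ge\frac12e^{2\gamma t}$. Since $|x|^2\ge w^2/2$, Part 2 follows. ∎

## Appendix C: Proof of Theorem 2, Part 3

Consider first the globally Lipschitz, homogeneous feedback
$$u=\varphi(y,|z|):=-\operatorname{sgn}(y)\,(|y|-2|z|)^+ .$$
Take $\alpha=1/2$ and use the variables of Appendix B. For $y=1$,
$$r=\begin{cases}0,&-\frac12\le z\le0,\\4z,&0\le z\le\frac12,\\1+2z,&|z|\ge\frac12.\end{cases}$$
Since $v^2-w^2=4z(y+2z)$, homogeneity and continuity give
$$r=0\ \text{ if }|v|\le|w|,\qquad 0\le r/v\le\tfrac45\ \text{ if }|v|>|w|.\tag{13}$$

Put $\beta=\kappa-\sqrt\kappa$, $q=v/w$ and $p=q^2$. Define
$$f(p)=1+\frac2\beta\log\big(1+\beta e^{\beta(p-1)/2}\big),\qquad U=w^2f(p).$$
Then $f\ge\max(1,p)$, $f(0)\le2$, $0<f'<1$, and $f''=\frac\beta2f'(1-f')$, where primes on $f$ denote derivatives.

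As $p\to\infty$, the function $f(p)-p-\frac2\beta\log\beta$ and all its derivatives decay exponentially. Thus $U$ extends smoothly to $\mathbb R^2\setminus\{0\}$ and is comparable to $|x|^2$. By (9) and Itô's formula,
$$\mathcal LU=(f-pf')r^2+f'\big[4\kappa v(r-v)+(3r-2w)^2\big]+2pf''\big[(3-q)r-2w\big]^2.$$

*Case $p\le1$.* Here $r=0$. Using $f''\le\beta f'/2$,
$$\mathcal LU\le4w^2f'(p)(1-\sqrt\kappa\,p)\le4f'(\kappa^{-1/2})\,U\le\lambda U,\qquad \lambda=4\kappa e^{\sqrt\kappa-\kappa/2}.$$

*Case $p>1$.* Convexity gives $f-pf'\le f(0)\le2$. Also $f'\ge\frac12$, and since $\beta\ge4$,
$$f''\le\tfrac12e^{-\beta(p-1)/2}\le\tfrac12p^{-2}.$$
By (13), $|3r-2w|\le5|v|$ and $|(3-q)r-2w|\le6\sqrt p\,|v|$. For $\kappa\ge160$ it follows that
$$\mathcal LU\le\big(2-\tfrac25\kappa+25+36\big)v^2\le0.$$

By continuity, $\mathcal LU\le\lambda U$ everywhere off the origin. A nonzero solution never reaches the origin, since the coefficients are Lipschitz and vanish there. Localization gives $EU(x_t)\le e^{\lambda t}EU(x_0)$.

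Now fix $\alpha<(1-\lambda)/2$. By homogeneity there is a time $T$ such that this feedback gives $\|x_T\|_{L^2}\le\frac13\|x_0\|_{L^2}$ for every initial state. With $h=T/k$ for an integer $k$, replace the feedback by
$$u_t=\varphi(y_{jh},|z_{jh}|),\qquad jh<t\le(j+1)h.$$
By Gronwall's inequality, the sampled and unsampled trajectories from a common initial state differ on $[0,T]$ by at most $C_T\sqrt h\,\|x_0\|_{L^2}$ in $L^2$. For large $k$, the sampled feedback therefore at least halves the $L^2$ norm over each block of length $T$.

Finally, $z_t^2$ is the left derivative of the quadratic variation of $y$. Hence $|z_{jh}|$ is a Borel function of $(y_s)_{s\le jh}$ for $j\ge1$. Using $u=0$ on $(0,h]$ and the sampled law afterwards gives the required output feedback. ∎

## Appendix D: Proof of Theorem 4

The eigenvalues of $A$ are $\frac14$, $\frac54$ and $-\frac34$. Its left eigenvectors are the functionals $b$, $z$ and $a\pm z/2$, and none annihilates $B$. So $(A,B)$ is controllable. The drift of $a$ contains $z$, so $(A,Q)$ is observable. Exact observability follows as in Appendix B.

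*Part 1.* Start with $\Sigma_-$, so that $S_t=W_t-t$. Let $\eta_0$ be exponential with mean $2$ and independent of $(W,\zeta,\xi)$. Define
$$\eta_t=\frac{\eta_0e^{-2S_t}}{1+\eta_0\int_0^te^{-2S_s}ds},\qquad \widetilde S_t=S_t+\int_0^t\eta_s\,ds.$$
The process $L=\log\eta$ solves $dL=(2-e^L)\,dt-2\,dW$. Its initial density, proportional to $\exp(L-e^L/2)$, is the normalized speed density. Thus $L$ is stationary and reversible. Moreover,
$$S_t=-\tfrac12\Big(L_t-L_0+\int_0^te^{L_s}ds\Big).$$

Fix $T$. Applying this functional to the reversed path $(L_{T-t})_{t\le T}$ gives $\widetilde S_{T-t}-\widetilde S_T$. By reversibility, this process is a Brownian motion with drift $-1$, independent of $L_T$. Hence $\widetilde S$ on $[0,T]$ is a Brownian motion with drift $+1$, independent of $\eta_T$. The pair $(\widetilde S,\eta)$ is independent of $(\zeta,\xi)$.

Put $\tilde z=z-\eta a$. Since $d\eta=\eta(2-\eta)\,dt-2\eta\,dS$, Itô's formula gives
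$$d(\eta a)=(\tfrac14\eta a+\eta\tilde z)\,dt-\eta a\,dS.$$
It follows that
$$da=(\tfrac14a+\tilde z)\,dt+a\,d\widetilde S,\qquad d\tilde z=(\tfrac14\tilde z+u)\,dt-\tilde z\,d\widetilde S.$$
Because $a_0=0$, we have $\tilde z_0=z_0$. So $\tilde x=(a,b,\tilde z)'$ solves (7) driven by $\widetilde S$, with the same initial state and the same feedback maps.

Variation of constants, applied interval by interval, expresses this solution as a fixed measurable function of $(\widetilde S,\zeta,\xi)$. Therefore $(u,\tilde x)$ has the closed-loop law of $\Sigma_+$. Its input and output coincide with those of $\Sigma_-$.

*Part 2.* Put $w=z-b$, so that $dw=\frac14w\,dt-z\,dS$.

For $\Sigma_+$, let $V=a^2+(a+w)^2$. For every control,
$$\mathcal LV-\tfrac14V=\tfrac14a^2+\tfrac14(5a+w)^2+z^2\ge0.\tag{14}$$
Hence $\Sigma_+$ is not stabilizable.

For $\Sigma_-$, put $\sigma=w+z$ and use $u=-2z-15\sigma$. Then
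$$\mathcal Lw^2=\sigma^2-\tfrac12w^2,\qquad \mathcal L\sigma^2=-\tfrac{59}2\sigma^2+4z^2\le-21\sigma^2+8w^2.$$
Thus $\mathcal L(18w^2+\sigma^2)\le-w^2-3\sigma^2$, and $(b,z)$ decays exponentially in mean square. So does $a$, since $\mathcal La^2\le-\frac14a^2+4z^2$.

*Part 3.* Start from $(0,0,1)'$. By Part 1 and (14), $EV(\tilde x_t)\ge e^{t/4}$. The variable $\eta_t$ has mean $2$ and is independent of $\tilde x_t$. Therefore $E[z_t\mid\tilde x_t]=\tilde z_t+2a_t$. Also
$$V(\tilde x)=a^2+\big((\tilde z+2a)-a-b\big)^2\le4\big[a^2+b^2+(\tilde z+2a)^2\big].$$
Jensen's inequality gives $E|x_t|^2\ge\frac14EV(\tilde x_t)\ge\frac14e^{t/4}$. ∎
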